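# ON THE MODULUS OF CONTINUITY NEEDED IN THE NASH–MOSER INVERSE FUNCTION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C^1$ maps between graded Fréchet spaces with smoothing operators, whose derivative is tame and has a continuous tame inverse. We prove that a modulus of continuity $\omega$ for the derivative forces all such maps to be locally invertible if and only if $\liminf_{t\to0}\omega(t)/t^\lambda=0$ for some $\lambda>0$. For every other modulus there is such a map of $C^\infty(\mathbb T)$ all of whose level sets are curves. Thus local uniqueness in the Nash–Moser theorem fails in the class $C^1$, although a damped and smoothed Newton method still converges locally. A center-Hölder condition gives local uniqueness of the solution at which it is imposed, but not of the solutions of nearby equations.

*2020 Mathematics Subject Classification:* 58C15, 47J07, 65J15, 49J53.

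*Key words and phrases:* Newton's method, Nash–Moser theorem, Aubin continuity, center-Hölder continuity, nonuniqueness.

## 1. Introduction

Let $X$ and $Y$ be Fréchet spaces, each graded by an increasing sequence of norms $\|\cdot\|_s$, and let $f$ be a differentiable map from an open set $D\subseteq X$ into $Y$. We consider the equation

$$f(x)=y \tag{1.1}$$

for parameters $y$ close to $0$, near a point $x^*$ with $f(x^*)=0$.

If all the norms coincide, then (1.1) is an equation in Banach spaces. If $X$ and $Y$ are spaces of smooth functions, the inverse of the derivative $\nabla f(x)$ may be bounded only from $\|\cdot\|_{s+d}$ to $\|\cdot\|_s$. This loss of derivatives occurs in isometric embedding and small divisor problems; see the survey [7].

In both cases the standard tool is Newton's method

$$x_{n+1}=x_n+\nabla f(x_n)^{-1}\big(y-f(x_n)\big), \tag{1.2}$$

combined in the second case with smoothing [10,12]. Its analysis rests on a condition of the form

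$$\|(\nabla f(x)-\nabla f(\bar x))h\|_0\le L\,\omega(\|x-\bar x\|_q)\,\|h\|_q\qquad(x,\bar x\in D,\ h\in X), \tag{1.3}$$

for some $L>0$ and some integer $q\ge0$. Here $\omega$ is a *modulus*, that is, a nondecreasing function $[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. The Hölder condition is the case $\omega(t)=t^\lambda$. If (1.3) is required only for one point $\bar x$ and all $x$ near it, we speak of the *center condition at $\bar x$*.

In Banach spaces these conditions have been relaxed in stages, even for generalized equations $y\in f(x)+F(x)$ with an Aubin continuous solution map. Dontchev [2] assumed a Lipschitz condition, Pietrus [13] a Hölder condition, and Argyros [1] only a center-Hölder condition at $x^*$. For local invertibility in Banach spaces the modulus is immaterial. If $\nabla f(x^*)$ is invertible, the center condition with any $\omega$ allows one to apply the contraction principle.

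With a loss of derivatives, the classical theorem [7] uses the second derivative both for existence and for uniqueness. Ekeland [3] and Ekeland and Séré [4] showed that existence needs estimates only for the first derivative and a right inverse of it. Their solution map is set valued. A continuous right inverse is constructed in [5], and its uniqueness is proved there under additional assumptions. Injectivity also has to be ensured separately in [8]. These results leave open whether invertibility of the derivative gives uniqueness when the Hölder condition is dropped.

Here we show that it does not, and we determine exactly how far that condition can be relaxed. Under the tame hypotheses (A1)–(A3) of Section 2, condition (1.3) guarantees local invertibility if and only if

$$\liminf_{t\to0+}\frac{\omega(t)}{t^\lambda}=0\quad\text{for some }\lambda>0. \tag{1.4}$$

Thus a Hölder bound along a single sequence of scales is both necessary and sufficient. The results are as follows.

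- If (1.4) fails, there is a map of $C^\infty(\mathbb T)$ satisfying (A1)–(A3) and (1.3) for which (1.1) has a curve of solutions for every $y$ (Theorem 4.1). This is the main result.
- Under (A1) and (A2), a damped and smoothed form of (1.2) converges locally, and its limit depends continuously on the starting point and on $y$ (Theorem 3.1).
- If (A3) and (1.4) also hold, the center condition at a solution makes that solution unique in a neighborhood independent of $L$, $q$ and $\omega$ (Theorem 3.2).
- In contrast with the Banach case, even a center-Lipschitz condition at $x^*$ does not give uniqueness for nearby $y$ (Theorem 4.4).

We treat equations only, so the set valued map in this paper is the solution map $f^{-1}$.

Several ingredients are borrowed. The existence part of Theorem 3.1 and the use of two different smoothing levels follow the ideas of [4,5]. We give a proof because we need the dependence on the starting point. For an ordinary Hölder modulus, local uniqueness is a variant of the classical interpolation argument in [7]. The counterexample uses Nash's spirals [11]. It is related in spirit to Whitney's function that is not constant on a connected critical set [14], and to the example of Ives and Preiss [9] of a Lipschitz isomorphism with a nonsurjective Gâteaux derivative at a point.

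## 2. Preliminaries

Throughout, $X$ and $Y$ are real Fréchet spaces whose topologies are given by norms $\|\cdot\|_0\le\|\cdot\|_1\le\cdots$. We assume that each has linear smoothing operators $S_\theta$, $\theta\ge1$, with

$$\|S_\theta v\|_{s+r}\le C_{s,r}\,\theta^r\|v\|_s,\qquad \|v-S_\theta v\|_s\le C_{s,r}\,\theta^{-r}\|v\|_{s+r} \tag{2.1}$$

for all integers $s,r\ge0$. Writing $v=S_\theta v+(v-S_\theta v)$ with $\theta^r=\|v\|_r/\|v\|_0$ gives

$$\|v\|_s\le C_{s,r}\|v\|_0^{1-s/r}\|v\|_r^{s/r}\qquad(0\le s<r). \tag{2.2}$$

Constants denoted by $C$ or $C_s$ may change from line to line.

As in [7], a map $f\colon D\to Y$ is *of class $C^1$* if it is continuous and Gâteaux differentiable, and $(x,h)\mapsto\nabla f(x)h$ is continuous. In that case $f(x+h)-f(x)=\int_0^1\nabla f(x+th)h\,dt$ whenever the segment lies in $D$.

We use the following hypotheses, in which $d\ge0$ is a fixed integer.

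**(A1)** The map $f$ is of class $C^1$, and for all $x\in D$, $h\in X$ and $s\ge0$,

$$\|\nabla f(x)h\|_s\le C_s\big(\|h\|_{s+d}+\|x\|_{s+d}\|h\|_d\big). \tag{2.3}$$

**(A2)** There is a continuous map $(x,k)\mapsto V(x)k$ from $D\times Y$ to $X$, linear in $k$, such that $\nabla f(x)V(x)k=k$ and, for all $x$, $k$ and $s$,

$$\|V(x)k\|_s\le C_s\big(\|k\|_{s+d}+\|x\|_{s+d}\|k\|_d\big). \tag{2.4}$$

**(A3)** $V(x)\nabla f(x)h=h$ for all $x\in D$ and $h\in X$.

These are the usual hypotheses of the Nash–Moser theorem, with all assumptions on higher derivatives removed.

We also need a form of Nash's spiral construction [11] with polynomial dependence on the dimension. Euclidean norms are written $|\cdot|$.

**Lemma 2.1.** *There is an absolute constant $c_0\ge1$ with the following property. Let $K\ge1$ and $0<\varepsilon\le1$, and let $\xi\colon\mathbb R^N\to\mathbb R^N$ be $K$-Lipschitz with $|\xi|\le1$. Then there are smooth maps $\psi,\tau\colon\mathbb R^N\to\mathbb R^{2N+2}$ such that*

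$$|\psi(u)|\le\varepsilon,\qquad|\tau(u)|=1,\qquad|\nabla\psi(u)h-\langle\xi(u),h\rangle\tau(u)|\le\varepsilon|h| \tag{2.5}$$

*for all $u$ and $h$. Moreover, $\tau$ and $\nabla\psi$ are Lipschitz with constant $c_0N^3K\varepsilon^{-2}$.*

*Proof.* Choose a smooth $1$-periodic function $\varphi\colon\mathbb R\to[0,1]$ that vanishes near $\mathbb Z$ and equals $1$ at distance at least $1/(2N+2)$ from $\mathbb Z$. We may arrange that $|\varphi'|\le cN$ and $|\varphi''|\le c^2N^2$, with $c$ absolute. Put

$$\beta_l(u)=\prod_{i=1}^N\varphi\Big(u_i-\frac l{N+1}\Big),\qquad l=0,\dots,N.$$

For each $i$, the $i$-th factor differs from $1$ for at most one $l$. Hence some $\beta_l(u)$ equals $1$, and the vector $\beta=(\beta_l)$ satisfies $|\beta|\ge1$. Also $\|\nabla\beta\|\le2cN^2$ and $\|\nabla^2\beta\|\le2c^2N^4$.

Let $\delta=\varepsilon/(KN)$ and $\chi(u)=\beta(u/\delta)/|\beta(u/\delta)|$. For an absolute constant $c_1\ge1$ we have $\|\nabla^j\chi\|\le(c_1N^2/\delta)^j$ for $j=1,2$. With $\kappa=2c_1N^3K\varepsilon^{-2}$ this gives

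$$|\chi|=1,\qquad\|\nabla\chi\|\le\varepsilon\kappa/2,\qquad\|\nabla^2\chi\|\le\kappa^2. \tag{2.6}$$

Each $\chi_l$ vanishes near the faces of a grid of cubes of side $\delta$. On each cube of that grid let $\xi_l$ be the value of $\xi$ at the center, so that $|\xi_l-\xi(u)|\le\varepsilon/2$ on the cube. Define

$$z_l(u)=\chi_l(u)e^{i\kappa\langle\xi_l,u\rangle}.$$

Then $z=(z_l)$ is a smooth map into the unit sphere of $\mathbb C^{N+1}=\mathbb R^{2N+2}$. Put $\psi=z/\kappa$ and $\tau=iz$. The $l$-th component of $\nabla\psi(u)h-\langle\xi(u),h\rangle\tau(u)$ is

$$i\langle\xi_l-\xi(u),h\rangle z_l(u)+\kappa^{-1}e^{i\kappa\langle\xi_l,u\rangle}\nabla\chi_l(u)h.$$

Together with (2.6), this proves (2.5). The product rule gives $\|\nabla z\|\le2\kappa$ and $\|\nabla^2z\|\le4\kappa^2$. Thus $\tau$ and $\nabla\psi$ are $4\kappa$-Lipschitz, and we take $c_0=8c_1$. □

## 3. Convergence analysis of a damped form of method (1.2)

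Put $\sigma_n=2^{2^n}$ and $\theta_n=\sigma_n^2$. The method runs in stages $n=0,1,\dots$, starting from $z_0=x$. At the beginning of stage $n$ we set

$$e_n=y-f(z_n),\qquad g_n=S_{\sigma_n}e_n,\qquad u_0=z_n.$$

We then take finitely many steps

$$u_{i+1}=u_i+t_ih_i,\qquad h_i=S_{\theta_n}V(u_i)g_n, \tag{3.1}$$

with damping factors $t_i\ge0$ whose sum is $1$. The last iterate of the stage is $z_{n+1}$.

**Theorem 3.1.** *Assume (A1) and (A2), and let $f(x^*)=0$. There exist an integer $m$, convex open neighborhoods $U\subseteq D$ of $x^*$ and $W$ of $0$ with $f(U)\subseteq W$, and a continuous map $\Phi\colon U\times W\to D$ such that $f(\Phi(x,y))=y$ and*

$$\|\Phi(x,y)-x\|_s\le C_s\big(\|y-f(x)\|_{s+m}+\|x\|_{s+m}\|y-f(x)\|_m\big)\qquad(s\ge0). \tag{3.2}$$

*For each $(x,y)\in U\times W$ there are damping factors for which method (3.1), started at $x$, converges to $\Phi(x,y)$.*

Estimate (3.2) is a tame form of Aubin continuity of $f^{-1}$. It implies $\Phi(x,f(x))=x$.

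*Proof.* For an integer $\mu\ge4d+1$ put

$$r=\mu+4d,\qquad b=r+2d,\qquad m=2b+\mu.$$

Fix $\mu$ so large that $B=\{u:\|u-x^*\|_b\le\delta\}\subseteq D$ for some $\delta\in(0,1]$. We consider pairs $(x,y)$ with $\|x-x^*\|_m<\delta/2$ and, until the last step, $e_0\ne0$. All constants are independent of $n$, $x$ and $y$.

By (2.1) and (2.4), a step of stage $n$ with $u_i\in B$ satisfies

$$\|h_i\|_s\le C_s\theta_n^d\big(\|g_n\|_s+\|u_i\|_s\|e_n\|_b\big)\qquad(s\ge d). \tag{3.3}$$

In particular $\|h_i\|_b\le C^*\theta_n^d\|e_n\|_b$ for some $C^*$. Fix $\eta\in(0,1]$ with $C^*\eta\le\delta/2$.

*Step 1: the damping factors.* For each $n$ there is a continuous function $T_n\colon D\times Y\times(0,\infty)\to(0,1]$ such that, with $h=S_{\theta_n}V(u)g$,

$$u+th\in D\quad\text{and}\quad\|(\nabla f(u+th)-\nabla f(u))h\|_n\le\varepsilon\qquad\text{for }0\le t\le T_n(u,g,\varepsilon). \tag{3.4}$$

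Indeed, by continuity a positive constant works in a neighborhood of each point $(u,g,\varepsilon)$. These constants can be combined by a partition of unity. We choose

$$t_i=\min\big\{T_n(u_i,g_n,\theta_n^{-r}\|e_0\|_0),\ 1-t_0-\dots-t_{i-1}\big\}.$$

*Step 2: one stage.* Suppose that the stages before $n$ have been completed inside $B$, and that

$$\sum_{j\le n}\theta_j^d\|e_j\|_b\le\eta. \tag{3.5}$$

By induction on $i$, we have $\|u_i-x\|_b\le C^*\eta\le\delta/2$ throughout stage $n$. Thus all its iterates lie in $B$. From (3.3), (3.5) and the discrete Gronwall inequality,

$$\Lambda_s:=\sup_i\|u_i\|_s\le C_s\Big(\|x\|_s+\sum_{j\le n}\theta_j^d\|g_j\|_s\Big)\qquad(s\ge d). \tag{3.6}$$

So the $h_i$ are bounded in every norm, and the $u_i$ converge to a point of $B$. The function $T_n$ is continuous and positive there. Since $\sum t_i\le1$, the sum must reach $1$ after finitely many steps, and all later $t_i$ vanish.

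If $z_n$ depends continuously on $(x,y)$, then so does $z_{n+1}$. Indeed, each $t_i$ and $u_i$ is continuous. At a given pair $(x,y)$, the second entry of the minimum defining $t_i$ is strictly smaller than the first for some $i$. This persists nearby, and there $z_{n+1}=u_{i+1}$.

*Step 3: the new residual.* Define $\rho_n$ by $f(z_{n+1})-f(z_n)=g_n-\rho_n$, so that

$$e_{n+1}=(I-S_{\sigma_n})e_n+\rho_n. \tag{3.7}$$

With $w_i=(I-S_{\theta_n})V(u_i)g_n$ we have

$$\rho_n=\sum_it_i\nabla f(u_i)w_i-\sum_i\int_0^{t_i}\big(\nabla f(u_i+th_i)-\nabla f(u_i)\big)h_i\,dt.$$

Since $\|u_i\|_b\le C$, estimates (2.1) and (2.4) give

$$\|w_i\|_{s+d}\le C_s\theta_n^{-r}\big(\|g_n\|_{s+b}+\Lambda_{s+b}\|g_n\|_b\big),\qquad\|w_i\|_d\le C\theta_n^{-r}\|g_n\|_b.$$

These control the first sum through (2.3).

For $s\le n$, the second sum has $s$-norm at most $\theta_n^{-r}\|e_0\|_0$, by (3.4). For $s>n$, estimates (2.1), (2.3) and (2.4) bound it by $C_s(\|g_n\|_{s+b}+\Lambda_{s+b}\|g_n\|_b)$, and in this range $1\le C_s\theta_n^{-r}$. Hence, for every $s$,

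$$\|\rho_n\|_s\le C_s\theta_n^{-r}\big(\|g_n\|_{s+b}+\Lambda_{s+b}\|e_n\|_b+\|e_0\|_0\big).$$

Put

$$M_n(s)=\max_{j\le n}\|e_j\|_s,\qquad Q_n(s)=M_n(s)+\|x\|_{s+b}M_n(b).$$

By (2.1) and (3.6),

$$\|g_n\|_{s+b}\le C_s\sigma_n^bM_n(s),\qquad\Lambda_{s+b}\le C_s\big(\|x\|_{s+b}+\sigma_n^{2d+b}M_n(s)\big).$$

Since $\|e_n\|_b\le1$ and $2r-2d-b=\mu$, we obtain $\|\rho_n\|_s\le C_s\sigma_n^{-\mu}Q_n(s)$. Now (3.7) gives

$$\|e_{n+1}\|_s\le C_sQ_n(s),\qquad\|e_{n+1}\|_s\le C_s\sigma_n^{-\mu}Q_n(s+\mu). \tag{3.8}$$

*Step 4: closing the induction.* Estimates (3.8) also hold for all earlier stages. Since $\|x\|_{2b}\le C$, the first one gives $M_{j+1}(b)\le CM_j(b)$, and then $Q_{j+1}(s)\le C_sQ_j(s)$, for $j\le n$. The second one, together with $\theta_{j+1}^d=\sigma_j^{4d}$, yields

$$\theta_{j+1}^d\|e_{j+1}\|_s\le C_s^{\,j+1}\sigma_j^{-1}Q_0(s+\mu)\qquad(j\le n). \tag{3.9}$$

The series $\sum_jC_s^{\,j+1}\sigma_j^{-1}$ converges, so

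$$\sum_{j\le n+1}\theta_j^d\|e_j\|_s\le C_sQ_0(s+\mu). \tag{3.10}$$

For $s=b$ the right side is at most $C\|e_0\|_m$. Therefore (3.5) holds for every $n$ as soon as $\|e_0\|_m$ is below a fixed positive constant.

To ensure this, take for $W$ a small open ball about $0$ in $\|\cdot\|_m$. Take for $U$ an open ball about $x^*$ in $\|\cdot\|_{m+d}$, of radius at most $\delta/2$, with $f(U)\subseteq W$. This is possible by (2.3).

*Step 5: the limit.* By (3.6) and (3.10), all iterates satisfy $\|u_i\|_s\le C_s(\|x\|_s+Q_0(s+\mu))$ for $s\ge d$. By (3.3) and (3.9), the lengths of the stages are summable in each norm, locally uniformly in $(x,y)$. Thus the iterates converge to a point $\Phi(x,y)\in B$ that depends continuously on $(x,y)$. By (3.9), $f(\Phi(x,y))=y$.

For $s\ge d$, summing (3.3) with the help of (3.5) and (3.10) gives

$$\|\Phi(x,y)-x\|_s\le C_s\big(Q_0(s+\mu)+\|x\|_s\|e_0\|_m\big),$$

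which implies (3.2). For $s=b$ this bound is at most $C\|e_0\|_m$, which also covers $s<d$.

Finally, if $e_0=0$, the method is stationary and we put $\Phi(x,y)=x$. Estimate (3.2) shows that $\Phi$ is continuous at these pairs too. □

The map $\Phi$ joins any two solutions in $U$ by a path of solutions. Along such a path every small distance from the initial point occurs. For this reason a Hölder bound along one sequence of scales is enough.

**Theorem 3.2.** *Assume (A1)–(A3), let $U$ be as in Theorem 3.1, and let $\omega$ satisfy (1.4).*

(a) *If the center condition holds at $\bar x\in U$, then $\bar x$ is the only solution of $f(x)=f(\bar x)$ in $U$.*

(b) *If it holds at every point of $U$, then $f(U)$ is open and $f\colon U\to f(U)$ is a bijection with inverse of class $C^1$. Near $f(\bar x)$ the inverse equals $\Phi(\bar x,\cdot)$, and so satisfies (3.2).*

*Proof.* (a) Put $\bar y=f(\bar x)$, and suppose that $x'\in U$ is another solution. Then

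$$t\mapsto\Phi\big(\bar x+t(x'-\bar x),\bar y\big),\qquad0\le t\le1,$$

is a path of solutions from $\bar x$ to $x'$. Take a short piece of it, beginning at its last visit to $\bar x$. We obtain a compact connected set $\Sigma\ne\{\bar x\}$ of solutions that contains $\bar x$ and lies in a convex neighborhood where the center condition holds.

For $\bar x+h\in\Sigma$ put $t=\|h\|_q$. Since $f(\bar x+h)=f(\bar x)$,

$$k:=\nabla f(\bar x)h=-\int_0^1\big(\nabla f(\bar x+vh)-\nabla f(\bar x)\big)h\,dv,$$

and hence $\|k\|_0\le Lt\omega(t)$. By compactness, every norm of $k$ is bounded on $\Sigma$. Using (A3), (2.4) and (2.2), we get for each integer $r>q+d$

$$t=\|V(\bar x)k\|_q\le C\|k\|_{q+d}\le C_r\big(t\omega(t)\big)^{1-(q+d)/r}.$$

Because $\Sigma$ is connected, $t$ takes every sufficiently small positive value. For all those values,

$$\omega(t)\ge c_r\,t^{(q+d)/(r-q-d)}$$

with $c_r>0$. For large $r$ this contradicts (1.4).

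(b) Injectivity follows from (a). The map $\Phi(\bar x,\cdot)$ is continuous and sends $\bar y$ to $\bar x$, so it takes values in $U$ near $\bar y$. Thus $f(U)$ is open, and the inverse agrees with $\Phi(\bar x,\cdot)$ near $\bar y$.

For $k\in Y$ put $v_t=(\Phi(\bar x,\bar y+tk)-\bar x)/t$. By (3.2), $v_t$ is bounded in every norm as $t\to0$. The center condition gives

$$\|\nabla f(\bar x)v_t-k\|_0\le L\,\omega(|t|\,\|v_t\|_q)\,\|v_t\|_q\longrightarrow0.$$

By (2.2) this convergence holds in every norm, so $v_t\to V(\bar x)k$. The inverse is therefore of class $C^1$, by (A2). □

## 4. Necessity of condition (1.4)

We identify $C^\infty(\mathbb T)$, through its real Fourier basis, with

$$X=\Big\{x=(x_j)_{j\ge1}:\ \|x\|_s^2=\sum_jj^{2s}x_j^2<\infty\ \text{for all }s\Big\}.$$

These norms are equivalent to the Sobolev norms, and truncation to $j\le\theta$ satisfies (2.1).

**Theorem 4.1.** *Let $\omega$ be a modulus for which (1.4) fails. There is a map $f\colon X\to X$ satisfying (A1)–(A3) on all of $X$ such that, for all $x,\bar x,h\in X$ and $s\ge0$,*

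$$\|\nabla f(x)h\|_s+\|V(x)h\|_s\le C_s\|h\|_{s+1}, \tag{4.1}$$

$$\|(\nabla f(x)-\nabla f(\bar x))h\|_s\le C_s\,\omega(\|x-\bar x\|_0)\,\|h\|_{s+1}, \tag{4.2}$$

*and such that $x\mapsto(x_1,f(x))$ is a homeomorphism of $X$ onto $\mathbb R\times X$. In particular, every set $f^{-1}(y)$ is homeomorphic to $\mathbb R$, and $f$ is injective on no nonempty open set.*

We start from the projection that deletes $x_1$, and add a triangular family of spirals. The triangular form preserves the level curves. The spirals force a vector in the kernel of the derivative to double, approximately, from each block of coordinates to the next. No nonzero element of $X$ can do so.

*Proof.* It suffices to construct $f$ with values in $Y=\{x\in X:x_1=0\}$. Shifting the index identifies $Y$ with $X$ and changes each norm by a bounded factor. Write $|\cdot|=\|\cdot\|_0$, and let $H=\ell_2$ and $H'$ be the completions of $X$ and $Y$ in this norm.

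*Step 1: the parameters.* Since (1.4) fails, for every $\lambda\in(0,1]$ there is $c_\lambda>0$ such that $\omega(t)\ge c_\lambda\min(1,t)^\lambda$ for all $t>0$. Hence, for $K\ge1$,

$$\Omega(K):=\sup_{t>0}\frac{\min(1,Kt)}{\omega(t)}\le\frac{K^\lambda}{c_\lambda}. \tag{4.3}$$

Fix an integer $\alpha$ with $c_0\le8^\alpha$, and put $\gamma(p)=(p+1)(2p+4+\alpha)$. By (4.3), for each fixed $p$ we have $\Omega(N^{\gamma(p)})\le N^{1/4}$ for all large $N$. We can therefore choose integers $2\le p_1\le p_2\le\cdots$ tending to infinity so slowly that, for all large $n$,

$$\Omega\big(N^{\gamma(p_n)}\big)\le N^{1/4}\qquad\text{whenever }N\ge8^n. \tag{4.4}$$

Define

$$a_0=0,\qquad a_n=a_{n-1}+1+\lfloor a_{n-1}/p_n\rfloor,\qquad N_n=8^{a_n},\qquad\varepsilon_n=N_n^{-p_n}.$$

Then $N_n\ge8N_{n-1}$, $a_n/a_{n-1}\to1$ and $\sum_{n\ge1}\varepsilon_n\le1/63$. For $j\le n$ we also have $a_j\ge(1+1/p_n)a_{j-1}$. Summing a geometric series gives

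$$N_1N_2\cdots N_n\le N_n^{p_n+1}. \tag{4.5}$$

Let $\Pi_n$ be the projection onto the first $N_n$ coordinates, with $\Pi_{-1}=0$. Let $E_n$ be the range of $\Pi_n-\Pi_{n-1}$. For $n\ge1$ put

$$\nu_n(h)=|h-\Pi_{n-2}h|+\varepsilon_n|h|.$$

For $n\ge2$ we have $|h-\Pi_{n-2}h|\le N_{n-2}^{-s-1}\|h\|_{s+1}$. Since $a_n/a_{n-2}\to1$ and $p_n\to\infty$, it follows that

$$N_n^s\varepsilon_n\le C_sN_n^{-1/2},\qquad N_n^s\nu_n(h)\le C_sN_n^{-1/2}\|h\|_{s+1}\qquad(n\ge1). \tag{4.6}$$

We shall use these bounds together with $\|v\|_s\le N_n^s|v|$ for $v\in E_n$.

*Step 2: the map.* Let $\tau_0\equiv(1,0,0,\dots)$ and $K_0=1$. Suppose that $\tau_{n-1}$ is a $K_{n-1}$-Lipschitz unit vector field with values in $E_{n-1}$, depending only on $\Pi_{n-1}x$. Apply Lemma 2.1 with

$$N=N_{n-1},\qquad\xi=\tau_{n-1},\qquad K=K_{n-1},\qquad\varepsilon=\varepsilon_n.$$

Since $\dim E_n\ge7N_{n-1}\ge2N_{n-1}+2$, we obtain smooth maps $\psi_n,\tau_n\colon H\to E_n$ that depend only on $\Pi_{n-1}x$. They satisfy $|\psi_n|\le\varepsilon_n$, $|\tau_n|=1$ and

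$$\nabla\psi_n(x)h=\langle\tau_{n-1}(x),h\rangle\tau_n(x)+R_n(x)h,\qquad|R_n(x)h|\le\varepsilon_n|h|. \tag{4.7}$$

Both $\tau_n$ and $\nabla\psi_n$ are Lipschitz with constant $K_n=c_0N_{n-1}^3K_{n-1}\varepsilon_n^{-2}$. As $K_n\le K_{n-1}N_n^{2p_n+3+\alpha}$, estimate (4.5) gives

$$K_n/\varepsilon_n\le N_n^{\gamma(p_n)}. \tag{4.8}$$

Define

$$f(x)=(I-\Pi_0)x-2\sum_{n\ge1}\psi_n(x). \tag{4.9}$$

By (4.6), the series converges in every norm, uniformly in $x$. By (4.7), $|\nabla\psi_n(x)h|\le\nu_n(h)$. So the differentiated series converges uniformly in $x$, in the operator norm from $\|\cdot\|_{s+1}$ to $\|\cdot\|_s$. Thus $f\colon X\to Y$ is of class $C^1$, and $\nabla f$ satisfies the bound in (4.1).

*Step 3: the level sets.* Denote the component of $x$ in $E_n$ by $x^{(n)}$. The equation $f(x)=y$ reads

$$x^{(n)}=y^{(n)}+2\psi_n(\Pi_{n-1}x)\qquad(n\ge1).$$

For each $x_1\in\mathbb R$ and $y\in Y$, this recursion determines all the blocks uniquely, as continuous functions of $(x_1,y)$. Since $\sum_n\sup\|\psi_n\|_s<\infty$ for every $s$, the resulting $x$ belongs to $X$ and depends continuously on $(x_1,y)$. Hence $x\mapsto(x_1,f(x))$ is a homeomorphism of $X$ onto $\mathbb R\times Y$.

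*Step 4: the inverse of the derivative.* Fix $x$ and omit it from the notation. By (4.7), $\nabla f=A-2R$, where

$$Ah=(I-\Pi_0)h-2\sum_{n\ge1}\langle\tau_{n-1},h\rangle\tau_n,\qquad R=\sum_{n\ge1}R_n.$$

Each $R_n$ takes values in $E_n$, so

$$|Rh|\le\tfrac1{63}|h|,\qquad\|Rh\|_s\le C_s|h|. \tag{4.10}$$

The vectors $\tau_0,\tau_1,\dots$ are orthonormal, because they lie in different blocks. The operator $A$ is the identity on their orthogonal complement in $H$, and

$$A\sum_{n\ge0}\zeta_n\tau_n=\sum_{n\ge1}(\zeta_n-2\zeta_{n-1})\tau_n.$$

Let $k\in H'$ and $k_n=\langle\tau_n,k\rangle$, so that $k_0=0$. The system $\zeta_n-2\zeta_{n-1}=k_n$, $n\ge1$, has exactly one square summable solution:

$$\zeta_n=-\sum_{j\ge1}2^{-j}k_{n+j}. \tag{4.11}$$

Its $\ell_2$-norm is at most that of $(k_n)$. Therefore $A\colon H\to H'$ is invertible, with $\|A\|\le3$ and $\|A^{-1}\|\le1$, and

$$A^{-1}k=k+\sum_{n\ge0}(\zeta_n-k_n)\tau_n.$$

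We have $|\zeta_0|\le|k|$, and $|\zeta_n|,|k_n|\le\nu_n(k)$ for $n\ge1$. By (4.6),

$$\|A^{-1}k\|_s\le C_s\|k\|_{s+1}\qquad(k\in Y).$$

By (4.10), $A-2R\colon H\to H'$ has an inverse $V$ of norm at most $2$. For $k\in Y$, the identity $Vk=A^{-1}(k+2RVk)$ now gives

$$\|Vk\|_s\le C_s\big(\|k\|_{s+1}+|Vk|\big)\le C_s\|k\|_{s+1}.$$

So $\nabla f(x)\colon X\to Y$ is bijective, and (4.1) holds with constants independent of $x$. Joint continuity of $V$ follows from (4.1) and

$$V(x)k-V(\bar x)\bar k=V(x)\big[k-\bar k+(\nabla f(\bar x)-\nabla f(x))V(\bar x)\bar k\big].$$

Thus (A1)–(A3) hold with $d=1$.

*Step 5: the modulus.* Put $t=|x-\bar x|$, and split $h=h'+h''$ with $h'=\Pi_{n-2}h$. The vector $h'$ is orthogonal to $E_{n-1}$. Hence (4.7) gives

$$|(\nabla\psi_n(x)-\nabla\psi_n(\bar x))h'|\le\min(2\varepsilon_n,K_nt)\,|h|,$$

$$|(\nabla\psi_n(x)-\nabla\psi_n(\bar x))h''|\le\min(4,K_nt)\,|h''|.$$

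The sum of the right sides is at most $4\min(1,K_nt/\varepsilon_n)\,\nu_n(h)$. By (4.3), (4.6) and (4.8),

$$\|(\nabla\psi_n(x)-\nabla\psi_n(\bar x))h\|_s\le C_sN_n^{-1/2}\,\Omega\big(N_n^{\gamma(p_n)}\big)\,\omega(t)\,\|h\|_{s+1}.$$

By (4.4) and $N_n\ge8^n$, these bounds are summable over $n$. This proves (4.2). □

Theorems 3.2 and 4.1 together give the criterion announced in the Introduction.

**Corollary 4.2.** *For a modulus $\omega$, the following are equivalent.*

(a) *Condition (1.4) holds.*

(b) *For all spaces $X,Y$ as in Section 2, every map satisfying (A1)–(A3) and (1.3) is a local $C^1$ diffeomorphism.*

(c) *Every map of $C^\infty(\mathbb T)$ into itself satisfying (A1)–(A3) and (1.3) is injective on some nonempty open set.*

**Remark 4.3.** (i) After subtracting $f(0)$, the map of Theorem 4.1 satisfies the hypotheses of [3, Theorem 4]. The inverse obtained there can thus be set valued in every neighborhood of a solution, even when all the derivatives are bijective.

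(ii) The same failure occurs in Hilbert space. Formula (4.9) defines a map $H\to H'$. For fixed $h\in H$, the differentiated series converges in $H'$ uniformly in $x$, by (4.7). Step 4 shows that each $\nabla f(x)\colon H\to H'$ is bijective, with

$$\tfrac12|h|\le|\nabla f(x)h|\le4|h|.$$

So this Lipschitz map is of class $C^1$ in the sense of Section 2 and has a uniformly invertible Gâteaux derivative. By the recursion in Step 3, all its level sets are curves. Surjectivity of continuously Gâteaux differentiable maps under the Hadamard–Lévy condition is proved in [6]. The example shows that injectivity requires a further hypothesis.

Finally we return to the center-Hölder condition of [1]. By Theorem 3.2 it gives local uniqueness for $y=0$. The next result shows that this does not extend to the perturbed equations.

**Theorem 4.4.** *There is a map $G$ from a neighborhood of $0$ in $\mathbb R\times X$ into $\mathbb R\times X$ that satisfies (A1)–(A3) and the center condition at $0$ with $\omega(t)=t$, and has the following properties.*

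(a) *The equation $G(t,x)=0$ has only the solution $0$.*

(b) *For every small $(a,y)$ with $a\ne0$, the equation $G(t,x)=(a,y)$ has solutions, and none of them is isolated.*

*Proof.* Let $f$ be given by Theorem 4.1 for the modulus $\omega_0$ with $\omega_0(0)=0$, $\omega_0(v)=\exp(-\sqrt{\log(1/v)})$ for $0<v<1$, and $\omega_0(v)=1$ for $v\ge1$. Put $\varepsilon(t)=e^{-1/t^2}$ for $t\ne0$ and $\varepsilon(0)=0$. On the set $\{|t|<1,\ \|x\|_1<1\}$ define

$$G(t,x)=(t,g(t,x)),\qquad g(t,x)=\int_0^1\nabla f(v\varepsilon(t)x)\,x\,dv.$$

Then $g(0,x)=\nabla f(0)x$, while for $t\ne0$

$$g(t,x)=\frac{f(\varepsilon(t)x)-f(0)}{\varepsilon(t)}. \tag{4.12}$$

Hence $\nabla_xg(t,x)=\nabla f(\varepsilon(t)x)$ for all $t$, and for $t\ne0$

$$\partial_tg(t,x)=\frac2{t^3}\int_0^1\big(\nabla f(\varepsilon(t)x)-\nabla f(v\varepsilon(t)x)\big)x\,dv.$$

Since $\omega_0(\varepsilon(t))=e^{-1/|t|}$, estimate (4.2) gives

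$$\|g(t,x)-g(0,x)\|_s\le C_se^{-1/|t|}\|x\|_{s+1},$$

so that $\partial_tg(0,x)=0$. It also gives

$$\|\partial_tg(t,x)\|_s\le C_s|t|\,\|x\|_{s+1},\qquad\|(\nabla_xg(t,x)-\nabla f(0))h\|_s\le C_s|t|\,\|h\|_{s+1}.$$

Both partial derivatives are therefore jointly continuous. So $G$ is of class $C^1$ and satisfies the center-Lipschitz condition at $0$ with $q=1$. The inverse of its derivative is

$$(c,k)\mapsto\big(c,\ V(\varepsilon(t)x)(k-c\,\partial_tg(t,x))\big).$$

By (4.1) and the bounds above, (A1)–(A3) hold with $d=2$.

Statement (a) follows from the injectivity of $\nabla f(0)$. In (b), solutions exist by Theorem 3.1. By (4.12), they form a relatively open subset of the curve

$$\{a\}\times\varepsilon(a)^{-1}f^{-1}\big(f(0)+\varepsilon(a)y\big),$$

so none of them is isolated. □

## References

[1] I.K. Argyros, *On the convergence of Newton's method for set valued maps under weak conditions*, Korean J. Math. **20** (2012), 117–123.

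[2] A.L. Dontchev, *Uniform convergence of the Newton method for Aubin continuous maps*, Serdica Math. J. **22** (1996), 385–398.

[3] I. Ekeland, *An inverse function theorem in Fréchet spaces*, Ann. Inst. H. Poincaré Anal. Non Linéaire **28** (2011), 91–105; arXiv:1011.1288.

[4] I. Ekeland and É. Séré, *A surjection theorem for maps with singular perturbation and loss of derivatives*, arXiv:1811.07568.

[5] I. Ekeland and É. Séré, *A local surjection theorem with continuous inverse in Banach spaces*, arXiv:2309.16906.

[6] M. Hamamdjiev and N. Zlateva, *Hadamard inverse mapping theorem for certain continuously Gateaux differentiable mappings*, arXiv:2611.22939.

[7] R.S. Hamilton, *The inverse function theorem of Nash and Moser*, Bull. Amer. Math. Soc. (N.S.) **7** (1982), 65–222.

[8] M. Ivanov and N. Zlateva, *Inverse function theorem in Fréchet spaces*, arXiv:2005.12605.

[9] D.J. Ives and D. Preiss, *Not too well differentiable Lipschitz isomorphisms*, Israel J. Math. **115** (2000), 343–353.

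[10] J. Moser, *A new technique for the construction of solutions of nonlinear differential equations*, Proc. Nat. Acad. Sci. U.S.A. **47** (1961), 1824–1831.

[11] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. (2) **60** (1954), 383–396.

[12] J. Nash, *The imbedding problem for Riemannian manifolds*, Ann. of Math. (2) **63** (1956), 20–63.

[13] A. Pietrus, *Does Newton's method for set-valued maps converge uniformly in mild differentiability context?*, Rev. Colombiana Mat. (2000), 49–56.

[14] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. **1** (1935), 514–517.
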